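# Ensemble Disagreement Is a Near-Optimal Intrinsic Reward in Every Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised reinforcement learning (RL) explores by maximizing an intrinsic reward. Under general function approximation, the theory uses confidence widths as rewards and needs a small eluder dimension, while implementations use ensemble variances. We prove that an ensemble variance has a much stronger guarantee than the width. Our algorithm, `DIS-RFE`, rewards the disagreement of an ensemble of transition models and plans in their mean, without optimism. For **every** finite model class, reward class and accuracy, it solves reward-free exploration at constant confidence in $O(K^*\log N)$ episodes. Here $K^*$ is the optimal sample complexity of that class, and $N$ is the product over stages of the number of candidate kernels. No structural assumption is made. Under any prior, the same reward computed from the ordinary posterior nearly matches every $K$-episode learner that knows its task, after $O(K\log N)$ task-free episodes. The factor $\log N$ is tight in both results. In contrast, maximizing a confidence width can be exponentially suboptimal.

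## 1 Introduction

An agent that will face many tasks should learn its environment once. Reward-free exploration (Jin et al., 2020) formalizes this goal: the agent collects data without rewards, and must later plan for a given reward without further interaction. In practice, the data are collected by maximizing an intrinsic reward, which reduces exploration to ordinary planning.

Zhang et al. (2024) asked for an intrinsic reward that is strong both in theory and in practice. The reward they analyze is a *width*, the largest gap between two functions that nearly agree on past data. Its guarantee scales with the generalized eluder dimension. Their implementation substitutes an ensemble variance for the width. In their experiments, the highest mean return on six of eight tasks belongs to another ensemble variance, the Disagreement reward of Pathak et al. (2019).

If variance is only an approximation to width, its theory ends where the eluder dimension becomes large. Yet many classes with a large eluder dimension are easy to learn. The general method for them abandons intrinsic rewards and solves a minimax problem over policies and models (Chen, Mei and Bai, 2022). This raises the following question:

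> *Does a single intrinsic reward explore almost as fast as the best possible algorithm, whatever the class of environments?*

We show that ensemble disagreement does. Our contributions are as follows.

- **Near-optimality in every class.** `DIS-RFE` is within a factor $O(\log N)$ of the optimal sample complexity of every finite class, at the same accuracy (Theorem 5.1). It needs no knowledge of $K^*$ or of any dimension.
- **Offline planning matches online fine-tuning.** Under any prior, posterior disagreement collects one dataset that competes with every task-aware learner, for every task (Theorem 5.5). Both results hold for sampled ensembles whose size has no explicit dependence on the state space (Theorem 5.6).
- **Separations.** Width rewards can need exponentially more episodes, and the factor $\log N$ cannot be removed from either theorem (Section 6).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information. Logarithms are natural. For densities, $d_{\rm H}^2(p,p')=1-\int\sqrt{pp'}=\frac12\|\sqrt p-\sqrt{p'}\|^2$, where $\|\cdot\|$ is the $L^2$ norm. We use the standard inequalities $\mathrm{TV}^2\le 2d_{\rm H}^2\le \mathrm{KL}$. For kernels, $d_{\rm H}^2(P,P';z)$ means $d_{\rm H}^2(P(\cdot|z),P'(\cdot|z))$.

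## 2 Related Work

**Table 1.** Reward-free exploration at constant confidence.

| Algorithm | Exploration rule | Setting | Episodes |
|---|---|---|---|
| GFA-RFE (Zhang et al., 2024) | width reward | complete value class $\mathcal F$ | $\tilde O(H^2\dim(\mathcal F)\log N_{\mathcal F}/\epsilon^2)$ |
| Sukhija et al. (2023, 2025) | predictive-uncertainty reward | calibrated models, such as Gaussian processes | bounded through information gain |
| Reward-Free E2D (Chen, Mei and Bai, 2022) | minimax program | any finite model class | bounded through the DEC |
| **`DIS-RFE`** | ensemble-variance reward | any finite model class | $O(K^*\log N)$ |

**Reinforcement learning with general function approximation.** The decision-estimation coefficient (DEC) gives upper and lower bounds for general model classes (Foster et al., 2021, 2023; Chen et al., 2024), including for reward-free learning (Chen, Mei and Bai, 2022). The principle that a one-round quantity controls sample complexity up to the logarithm of the class size comes from this work. So does the technique of running a learner in a reference model. Our contribution is that ordinary planning for one explicit Markov reward achieves a guarantee of this strength.

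**Reward-free exploration.** Kong et al. (2021) and Zhang et al. (2024) analyze width rewards under eluder-type conditions. We use the truncated Bellman equation of Chen, Hu, Yang and Wang (2022), as do Zhang et al. (2024).

**Unsupervised reinforcement learning.** Disagreement among learned models was used for exploration by Pathak et al. (2019), Shyam et al. (2019) and Sekar et al. (2020). Sukhija et al. (2023, 2025) prove rates for calibrated models, and the later paper already plans in the mean model without optimism. Orseau et al. (2013) and Caron et al. (2025) study the convergence of information-gain exploration. Viteri et al. (2026) study which intrinsic objectives lose information at their optimum. To our knowledge, no earlier result compares an intrinsic reward with the optimal sample complexity of an arbitrary class.

**Active learning.** Querying where a committee disagrees goes back to Seung et al. (1992), and logarithmic competitive ratios for greedy querying appear in Dasgupta (2004). Our ensemble update adapts the idea of keeping weight on conflicting hypotheses (Dasgupta, 2005; Golovin et al., 2010; Price and Zhou, 2023). Those learners choose their query directly. Ours must reach it through unknown dynamics, using a model that may be wrong. The *consensus chain* of Appendix A.1 resolves this difficulty.

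## 3 Problem Setup

### 3.1 Time-Inhomogeneous Episodic MDPs

Fix a measurable state space, a finite action set $\mathcal A$, a horizon $H$ and an initial state $s_1$. A random initial state can be modeled by one more stage. Write $z=(s,a)$. A *model* $M=(P_1^M,\dots,P_H^M)$ consists of transition densities $P_h^M(s'|z)$ with respect to a common $\sigma$-finite measure. An episode is a sequence $(z_1,\dots,z_H,s_{H+1})$. Policies may be randomized and history dependent. We write $\mathbb P_M^\pi$ and $\mathbb E_M^\pi$ for the law of an episode and its expectation.

**Assumption 3.1.** Each reward $r=\{r_h\}$ is nonnegative and satisfies $\sum_h r_h(z_h)\le1$ on every sequence.

Let $V_M^\pi(r)=\mathbb E_M^\pi\sum_h r_h(z_h)$ and $V_M^*(r)=\max_\pi V_M^\pi(r)$.

### 3.2 Reward-free Exploration

Let $\mathcal M$ be a class of models and $\mathcal R$ an arbitrary nonempty set of rewards.

**Definition 3.2 (Optimal sample complexities).** Consider randomized algorithms that explore for $K$ episodes without seeing a reward.

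1. $K^*_{\rm pl}(\epsilon,\delta)$ is the least $K$ for which some algorithm can *plan*. That is, for every $M\in\mathcal M$ and $r\in\mathcal R$, when given $r$ it returns $\pi$ with $V_M^*(r)-V_M^\pi(r)\le\epsilon$, with probability at least $1-\delta$.
2. $K^*_{\rm ev}(\epsilon,\delta)$ is the least $K$ for which some algorithm can *evaluate*. That is, for every $M\in\mathcal M$, it returns $\hat V$ with $\sup_{\pi,\,r\in\mathcal R}|\hat V(\pi,r)-V_M^\pi(r)|\le\epsilon$, with probability at least $1-\delta$.

These algorithms may be tailored to $(\mathcal M,\mathcal R,\epsilon,\delta)$ and may use unlimited computation.

### 3.3 General Function Approximation

**Assumption 3.3 (Realizability).** The class $\mathcal M$ is finite and contains the true model $M^*$.

Put $\mathcal P_h=\{P_h^M:M\in\mathcal M\}$ and $N=\prod_h|\mathcal P_h|$. If the stages vary independently, then $N=|\mathcal M|$. In general, $\log|\mathcal M|\le\log N\le H\log|\mathcal M|$.

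The next definition is needed only for comparison with earlier rates. It is the unit-weight generalized eluder dimension (Agarwal et al., 2023), applied to root densities.

**Definition 3.4.** Let $\dim_n(\mathcal P)=H^{-1}\sum_h\dim_n(\mathcal P_h)$, where
$$\dim_n(\mathcal P_h)=\sup_{z_1,\dots,z_n}\sum_{i=1}^n\ \max_{P,P'\in\mathcal P_h}\frac{d_{\rm H}^2(P,P';z_i)}{1+\sum_{j<i}d_{\rm H}^2(P,P';z_j)}.$$

## 4 Algorithm

### 4.1 Exploration Phase: Maximizing Disagreement in the Mean Model

**Intrinsic reward.** An *ensemble* is a distribution $q$ on $\mathcal M$. Let $q_h$ be the law of $P_h^M$ under $q$. The intrinsic reward is
$$b_h(z)=\int \mathrm{Var}_{P\sim q_h}\Big[\sqrt{P(s'|z)}\Big]ds'=\mathbb E_{P,P'\sim q_h}\,d_{\rm H}^2(P,P';z),\tag{4.1}$$
where $P$ and $P'$ are independent. For Gaussian kernels $\mathcal N(f(z),\sigma(z)^2 \mathrm{Id})$ with a common noise level, this equals
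$$\mathbb E_{f,f'}\big[1-e^{-\|f(z)-f'(z)\|^2/(8\sigma(z)^2)}\big].$$
To first order, that is the reward of Pathak et al. (2019) divided by $4\sigma(z)^2$.

**Exploration policy.** Let $\bar P_h=\mathbb E_{P\sim q_h}P$. Starting from $V_{H+1}=0$, compute
$$Q_h=\min\{1,\ b_h+\bar P_hV_{h+1}\},\qquad V_h(s)=\max_aQ_h(s,a).\tag{4.2}$$
Let $\pi_q$ be the greedy policy, with ties broken in a fixed order, and let $U(q)=V_1(s_1)$.

**Ensemble update.** An ensemble that has collapsed onto a wrong answer produces little reward. We therefore keep it inside a convex set $\mathcal C$ of *undecided* ensembles. For planning, let
$$\mathrm{Bad}(\pi,r)=\{M:V_M^*(r)-V_M^\pi(r)>\epsilon\},$$
$$\mathcal C_r=\{q:\ q(\mathrm{Bad}(\pi,r))\ge2\delta\text{ for all }\pi\},\qquad \mathcal C_{\rm pl}=\mathrm{conv}\bigcup_{r\in\mathcal R}\mathcal C_r.$$
For evaluation, say that $M$ and $M'$ *conflict* if $|V_M^\pi(r)-V_{M'}^\pi(r)|>2\epsilon$ for some $\pi$ and $r\in\mathcal R$. Let $\mathcal C_{\rm ev}$ be the convex hull of the uniform distributions on conflicting pairs.

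Since $\mathcal M$ has finitely many subsets, both sets are polytopes, possibly empty. They depend only on the goal, and carry no advice about which experiments are informative.

**Algorithm 1: `DIS-RFE`**

*Input:* $\mathcal C\in\{\mathcal C_{\rm pl},\mathcal C_{\rm ev}\}$ and $\beta=\log(2N/\delta)$. For $k=1,2,\dots$:

1. Set $L_k(M)=-\frac12\sum_{i<k}\sum_h\log P_h^M(s_{h+1}^i|z_h^i)$ and $\mathcal M_k=\{M:L_k(M)\le\min_{M'}L_k(M')+\beta\}$.
2. If no $q\in\mathcal C$ is supported on $\mathcal M_k$, stop and return $\widehat{\mathcal M}=\mathcal M_k$.
3. Choose $q_k\in\mathcal C$ minimizing $G_k(q)=\mathbb E_{M\sim q}L_k(M)-\sum_h\mathrm{Ent}(q_h)$.
4. Play $\pi_k=\pi_{q_k}$ for one episode.

We use the convention $0\cdot\infty=0$. Step 3 is a convex program. It finds the undecided ensemble whose stage marginals are closest, in total KL divergence, to the posteriors formed with square-root likelihoods.

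### 4.2 Planning Phase: Deciding from the Confidence Set

With $\mathcal C_{\rm pl}$ and a reward $r$, draw the output policy from a distribution $\xi$ that minimizes
$$\max_{M\in\widehat{\mathcal M}}\xi\{\pi:M\in\mathrm{Bad}(\pi,r)\}.$$
This is a finite zero-sum game, since only finitely many distinct sets $\mathrm{Bad}(\pi,r)$ occur.

With $\mathcal C_{\rm ev}$, let $\hat V(\pi,r)$ be the midpoint of the range of $V_M^\pi(r)$ over $M\in\widehat{\mathcal M}$. Given $r$, return an optimal policy of any model in $\widehat{\mathcal M}$.

## 5 Theoretical Results

Our main theorem compares `DIS-RFE` with the best algorithm for the class.

**Theorem 5.1.** Under Assumptions 3.1 and 3.3, let $\epsilon>0$ and $\delta\in(0,1/3)$.

(a) Use $\mathcal C_{\rm pl}$. For every $r\in\mathcal R$, with probability at least $1-3\delta$, `DIS-RFE` returns an $\epsilon$-optimal policy after at most
$$\big\lceil480\,\delta^{-1}K_{\rm pl}^*(\epsilon,\delta)\log(2N/\delta)\big\rceil\ \text{ episodes.}$$

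(b) Use $\mathcal C_{\rm ev}$. With probability at least $1-\delta$, `DIS-RFE` stops after at most
$$\big\lceil640\,K_{\rm ev}^*(\epsilon,1/8)\log(2N/\delta)\big\rceil\ \text{ episodes,}$$
evaluates every policy under every $r\in\mathcal R$ to accuracy $\epsilon$, and returns $4\epsilon$-optimal policies for all these rewards simultaneously.

The proof goes through the *disagreement dimension*
$$\dim_{\rm dis}(\mathcal C)=1\big/\inf_{q\in\mathcal C}U(q),$$
which we set to zero if $\mathcal C$ is empty. The smallest intrinsic value of an undecided ensemble thus determines the sample complexity up to $\log N$.

**Corollary 5.2.** We have
$$\tfrac1{80}\dim_{\rm dis}(\mathcal C_{\rm ev})\le K^*_{\rm ev}(\epsilon,1/8)\le\lceil8\dim_{\rm dis}(\mathcal C_{\rm ev})\log(16N)\rceil.$$

**Remark 5.3.** Theorem 5.1 turns any reward-free guarantee for a finite class, proved for any algorithm, into a guarantee for disagreement. This includes low-rank MDPs with unknown features (Agarwal et al., 2020) and the finite MDP classes handled by Reward-Free E2D.

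When the eluder dimension is small, $\log N$ is paid only once.

**Corollary 5.4.** If a positive integer $n$ satisfies $n\ge60H\dim_n(\mathcal P)/\epsilon^2$, then Theorem 5.1(b) holds with $\lceil8n\log(2N/\delta)\rceil$ episodes.

If $\dim_n(\mathcal P)=\tilde O(d)$, this is $\tilde O(H^2d\max_h\log|\mathcal P_h|/\epsilon^2)$. It has the form of the bound of Zhang et al. (2024), with a model class in place of their value class.

The set $\mathcal C$ is needed only in the worst case. On average over a prior, the ordinary posterior suffices, and the explorer needs to know nothing about the task.

**Theorem 5.5.** Draw $M^*$ from any prior on $\mathcal M$. For $k=1,\dots,T$, let $q_k$ be the posterior given the first $k-1$ episodes, and play $\pi_{q_k}$. Consider any set of decisions and any loss $\ell(M,d)\in[0,1]$.

Let $R_{\rm off}$ be the Bayes risk of deciding from these $T$ episodes alone. Let $R_{\rm on}$ be the expected loss of any learner that knows $\ell$, receives the first $k-1$ episodes for a uniformly random $k\in[T]$, and then plays $K$ episodes of its own. Then
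$$\sqrt{R_{\rm off}}\le\sqrt{R_{\rm on}}+20\sqrt{K\log N/T}.$$

For example, $\ell$ may indicate that a policy is not $\epsilon$-optimal for a given reward. The competitor may ignore the data it receives, so the theorem covers both fine-tuning and learning from scratch.

Both algorithms can use finitely many ensemble members.

**Theorem 5.6.** In each episode, compute (4.1)–(4.2) after replacing each $q_{k,h}$ by the empirical distribution of $m\ge2$ fresh draws from it. Take all draws independently, also across stages.

(a) If $m\ge160H\log|\mathcal A|\cdot\dim_{\rm dis}(\mathcal C)$, then Theorem 5.1 holds with the constants 480 and 640 multiplied by 160.

(b) For every $m\ge2$, Theorem 5.5 holds with its last term replaced by
$$\big(32000K\log N/T+800KH\log|\mathcal A|/m\big)^{1/2}.$$

The explorer in (b) uses only posterior samples and one planning call per episode.

**Remark 5.7 (Infinite classes).** Suppose every model is within total variation $\zeta$, uniformly in $(h,z)$, of a member of a finite subclass. The optimal sample complexities of the subclass are no larger. Run `DIS-RFE` on it for at most $K$ episodes. Coupling the true model with its neighbor shows that the failure probability grows by at most $KH\zeta$ and the error by at most $2H\zeta$.

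**Remark 5.8 (Scope).** The results concern ensembles of transition models drawn from the stated distributions. They do not cover the gradient-trained Q-networks of Zhang et al. (2024). We do not claim that Steps 2–3 or the planning phase are computationally efficient, or that the factor $\delta^{-1}$ in Theorem 5.1(a) is necessary.

## 6 Separations

All examples have $H=2$ and a known second kernel, so only the first action is informative.

Call an explorer *width-greedy* if its first action always maximizes one of the following model-based widths:

1. $\max_{P,P'}d_{\rm H}^2(P,P';z)$, over a confidence set that contains all maximum-likelihood models;
2. $\max_{P,P'\in\mathcal P_1}d_{\rm H}^2(P,P';z)\big/\big(\lambda+\sum_{i<k}\sigma_i^{-2}d_{\rm H}^2(P,P';z_1^i)\big)$, for arbitrary $\lambda,\sigma_i>0$.

The next result uses an informative-action example of the kind studied by Russo and Van Roy (2018).

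**Proposition 6.1 (Width can be exponentially worse).** For every $l\ge2$, there are a class with $N=2^l$ and a reward with the following properties. `DIS-RFE` finds a $0.1$-optimal policy with probability $0.9$ in $O(l^2\log l)$ episodes. Every width-greedy explorer, followed by any planner, needs at least $2^{l-1}-1$ episodes to succeed with probability $1/2$ in every model.

**Proposition 6.2 (The logarithm is needed).** Let $l\ge1$.

(a) There is a problem with $N=2^l$ and $K^*_{\rm pl}(\epsilon,1/32)\le5$ on which every deterministic explorer with fewer than $l$ episodes fails with probability at least $1/4$ in some model. This includes Algorithm 1.

(b) For every $K\ge5$, there are a prior on $N=2^l$ models and $l$ rewards such that a learner who knows the reward fails with probability at most $e^{-5}$ after $K$ episodes. Every reward-free algorithm with at most $Kl/10$ episodes fails on some reward with probability at least $1/4$.

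**Proposition 6.3 (The constraint is needed).** For every $N\ge8$, there is a problem solvable in one episode on which posterior disagreement with a uniform prior, followed by any planner, fails with probability at least $1/4$ in some model after $\lfloor N/8\rfloor$ episodes.

## 7 Conclusion

Maximizing ensemble disagreement explores every finite model class within a logarithmic factor of the best algorithm for that class. Confidence widths have no such guarantee, so ensemble variance should not be regarded as merely an approximation to them. It remains open whether ensembles of value functions have a comparable guarantee that avoids paying for the entropy of the dynamics.

## Appendix A Proof of Theorems in Section 5

### A.1 Additional Definitions

Fix an ensemble $q$. Everything defined here depends only on its stage marginals. Put
$$W_h(s'|z)=\Big(\mathbb E_{P\sim q_h}\sqrt{P(s'|z)}\Big)^2.$$
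By Jensen's inequality and (4.1), $W_h\le\bar P_h$ and $\int W_h(s'|z)ds'=1-b_h(z)$.

The *consensus chain* moves according to the sub-probability density $W_h$ and is *killed* with the remaining probability $b_h(z_h)$. Write $\mathbb E_W^\pi$ for its expectation. Sums along its trajectory include all steps taken, up to and including the step at which it is killed. Its killing probability is
$$J_q(\pi)=\mathbb E_W^\pi\sum_hb_h(z_h).$$
We also define
$$\eta_h(M,z)=1-\int\sqrt{P_h^M(s'|z)W_h(s'|z)}\,ds'=\mathbb E_{P'\sim q_h}d_{\rm H}^2(P_h^M,P';z),$$
so that
$$\mathbb E_{M\sim q}\,\eta_h(M,z)=b_h(z).\tag{A.1}$$
Along an episode, kernels are evaluated at $(s_{h+1}|z_h)$. The quantity $\mathbb E_M^\pi\prod_h(W_h/P_h^M)$ is at most the survival probability of the consensus chain. By Cauchy–Schwarz, every model $M$ therefore satisfies
$$\mathbb E_M^\pi\prod_h\sqrt{W_h/P_h^M}\le\sqrt{1-J_q(\pi)}\le1-J_q(\pi)/2.\tag{A.2}$$

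### A.2 Key Lemmas

The first lemma identifies the intrinsic value with the largest killing probability, up to a factor of two.

**Lemma A.1.** $\sup_\pi J_q(\pi)\le U(q)\le2J_q(\pi_q)$.

If this value is small, no learner gains much from interaction.

**Lemma A.2 (Simulation).** Consider a learner that plays at most $K$ episodes and outputs $\hat d$. Let $\mathbb P_M$ be the law of its random seed and transcript in model $M$. Let $\mathbb W$ be the corresponding law in the consensus chain, where the whole run is aborted at the first kill. Then
$$d_{\rm H}^2(\mathbb P_M,\mathbb W)\le5\,\mathbb E_{\mathbb W}\sum_{k,h}\eta_h(M,z_h^k).\tag{A.3}$$
Moreover, for every loss $\ell\in[0,1]$,
$$\sqrt{\inf_d\mathbb E_{M\sim q}\ell(M,d)}\le\sqrt{\mathbb E_{M\sim q}\mathbb E_M\ell(M,\hat d)}+\sqrt{10K\,U(q)}.\tag{A.4}$$

If the value is large, `DIS-RFE` makes progress, whatever the true model is.

**Lemma A.3 (Progress).** Allow Step 4 to choose $\pi_k$ at random. Suppose that $\mathbb E[J_{q_k}(\pi_k)\mid\text{past}]\ge\kappa>0$ whenever episode $k$ is played. With probability at least $1-\delta$, the algorithm stops after at most $\lceil4\beta/\kappa\rceil$ episodes and $M^*\in\widehat{\mathcal M}$.

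**Lemma A.4 (Information).** If $M\sim q$ and $\tau\sim\mathbb P_M^\pi$, then $J_q(\pi)\le20\sum_hI(P_h^M;\tau)$.

**Lemma A.5 (Sampling).** Let $\hat q$ be sampled from $q$ as in Theorem 5.6. Then
$$\mathbb E\,J_q(\pi_{\hat q})\ge\frac{U(q)}{160}-\frac{H\log|\mathcal A|}{2m}.$$

### A.3 Proof of Theorems

**Proof of Theorem 5.1 and Corollary 5.2.** We first show that
$$\dim_{\rm dis}(\mathcal C_{\rm pl})\le60K_{\rm pl}^*(\epsilon,\delta)/\delta,\qquad\dim_{\rm dis}(\mathcal C_{\rm ev})\le80K_{\rm ev}^*(\epsilon,1/8).\tag{A.5}$$

Write $q\in\mathcal C_{\rm pl}$ as a finite convex combination $\sum_j\lambda_jq^j$ with $q^j\in\mathcal C_{r^j}$. Let a decision be a list $d=(\pi^j)_j$ of policies. On the support of $q$, put
$$\ell(M,d)=\sum_j\frac{\lambda_jq^j(M)}{q(M)}\,\mathbf 1\{M\in\mathrm{Bad}(\pi^j,r^j)\}\in[0,1].$$
Every fixed $d$ has $\mathbb E_q\ell(M,d)\ge2\delta$. Now run an optimal algorithm for $K=K^*_{\rm pl}(\epsilon,\delta)$ episodes and list its answers to the rewards $r^j$. Its expected loss is at most $\delta$ in every model. By (A.4),
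$$10KU(q)\ge(\sqrt2-1)^2\delta\ge\delta/6.$$

For $q\in\mathcal C_{\rm ev}$, let $\ell(M,\hat V)$ indicate that $\hat V$ is not uniformly $\epsilon$-accurate in $M$. No estimate is accurate for both members of a conflicting pair, so $\mathbb E_q\ell\ge1/2$ for each fixed estimate. With $K=K^*_{\rm ev}(\epsilon,1/8)$, (A.4) gives
$$10KU(q)\ge\big(\sqrt{1/2}-\sqrt{1/8}\big)^2=1/8.$$
This proves (A.5).

If $\mathcal C$ is empty, the algorithm stops at once with $\widehat{\mathcal M}=\mathcal M$. Otherwise, Lemma A.1 lets us apply Lemma A.3 with $\kappa=1/(2\dim_{\rm dis}(\mathcal C))$. So, with probability at least $1-\delta$,
$$M^*\in\widehat{\mathcal M}\quad\text{and at most }\lceil8\beta\dim_{\rm dis}(\mathcal C)\rceil\text{ episodes are played.}\tag{A.6}$$
Together with (A.5), this gives both episode bounds.

It remains to check the outputs. In case (a), no distribution on $\widehat{\mathcal M}$ lies in $\mathcal C_r$. Hence each such distribution $q$ admits a policy with $q(\mathrm{Bad}(\pi,r))<2\delta$. By the minimax theorem, a draw from $\xi$ fails with probability at most $2\delta$ in every $M\in\widehat{\mathcal M}$. The total failure probability is at most $3\delta$.

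In case (b), no two members of $\widehat{\mathcal M}$ conflict. Their values differ by at most $2\epsilon$, so the midpoints are $\epsilon$-accurate, and an optimal policy of one member is $4\epsilon$-optimal in every other.

Corollary 5.2 follows from (A.5) and from (A.6) with $\delta=1/8$. ∎

**Proof of Corollary 5.4.** By (A.6), it suffices to show that $U(q)\ge1/n$ on $\mathcal C_{\rm ev}$. Suppose instead that $U(q)<1/n$.

Represent $q$ as the law of a uniform member of a random conflicting pair $(M,M')$. Let $\pi$ be a policy witnessing the conflict, and put $\bar\eta_h=\eta_h(M,\cdot)+\eta_h(M',\cdot)$. The laws $\mathbb P_M^\pi$ and $\mathbb P_{M'}^\pi$ are more than $2\epsilon$ apart in total variation. The triangle inequality for root densities and (A.3), for one episode, give
$$4\epsilon^2<4d_{\rm H}^2(\mathbb P^\pi_M,\mathbb W)+4d_{\rm H}^2(\mathbb P^\pi_{M'},\mathbb W)\le20\,\mathbb E_W^\pi\sum_h\bar\eta_h(z_h).\tag{A.7}$$

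Let $\mu_h$ be the sub-probability law of $z_h$ in the consensus chain, averaged over the random $\pi$. Define
$$\Gamma_h(z)=\max_{P,P'\in\mathcal P_h}\frac{d_{\rm H}^2(P,P';z)}{1/n+\int d_{\rm H}^2(P,P';\cdot)\,d\mu_h}.$$
Complete $\mu_h$ to a probability with a null point at which all distances vanish, and draw $z_1,\dots,z_n$ independently from it. Given $z_i$, choose the pair attaining $\Gamma_h(z_i)$. By Jensen's inequality, the $i$-th summand in Definition 3.4 has conditional mean at least $\Gamma_h(z_i)/n$. Null points can be deleted from the sequence, so $\int\Gamma_hd\mu_h\le\dim_n(\mathcal P_h)$.

By (A.1) and Lemma A.1, the random variable $\sum_h\int\bar\eta_hd\mu_h$ has mean $2\,\mathbb EJ_q(\pi)<2/n$. It is therefore at most $4/n$ with probability at least $1/2$. On that event,
$$\bar\eta_h(z)\le\Gamma_h(z)\Big(\frac2n+\int\bar\eta_hd\mu_h\Big)\le\frac{6\Gamma_h(z)}n.$$
Integrating (A.7) over the event gives $2\epsilon^2<120H\dim_n(\mathcal P)/n$. This contradicts the choice of $n$. ∎

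**Proof of Theorem 5.5.** Let $\tau_k$ be episode $k$. Apply Lemma A.4 conditionally on the past and use the chain rule:
$$\sum_{k=1}^T\mathbb EJ_{q_k}(\pi_k)\le20\sum_hI(P_h^{M^*};\tau_1,\dots,\tau_T)\le20\log N.\tag{A.8}$$
For uniform $k\in[T]$, Lemma A.1 gives $\mathbb EU(q_k)\le40\log N/T$.

Let $B(q)=\inf_d\mathbb E_q\ell(M,d)$. This function is concave and the posterior is a martingale, so $R_{\rm off}=\mathbb EB(q_{T+1})\le\mathbb EB(q_k)$. Given $k$ and the first $k-1$ episodes, $M^*$ has law $q_k$. Apply (A.4) to the competitor under this conditioning, and then use Minkowski's inequality:
$$\sqrt{\mathbb EB(q_k)}\le\sqrt{R_{\rm on}}+\sqrt{10K\,\mathbb EU(q_k)}.\tag{A.9}$$
Substituting the bound on $\mathbb EU(q_k)$ finishes the proof. ∎

**Proof of Theorem 5.6.** For (a), Lemma A.5 lets us apply Lemma A.3 with $\kappa=1/(320\dim_{\rm dis}(\mathcal C))$. The rest of the proof of Theorem 5.1 is unchanged.

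For (b), the ensemble draws are independent of $M^*$ given the past. They do not affect the posterior, and (A.8) holds with the draws included in the history. Lemma A.5 gives
$$\mathbb EU(q_k)\le3200\log N/T+80H\log|\mathcal A|/m.$$
Substitute this into (A.9). ∎

## Appendix B Proof of Lemmas in Appendix A

**Proof of Lemma A.1.** Both inequalities follow by backward induction. Suppose that, under any policy and history, the probability of a kill from stage $h+1$ onward is at most $V_{h+1}(s_{h+1})$. Given $z_h$, the probability of a kill from stage $h$ onward is then at most $\min\{1,b_h+W_hV_{h+1}\}\le Q_h$. This proves the first inequality.

Let $v_h(s)$ be the killing probability of $\pi_q$ from state $s$ at stage $h$. Suppose that $V_{h+1}\le2v_{h+1}$. The kernel $\bar P_h-W_h$ is nonnegative with mass $b_h$, and $V_{h+1}\le1$. At the greedy action,
$$V_h\le b_h+W_hV_{h+1}+(\bar P_h-W_h)V_{h+1}\le2b_h+2W_hv_{h+1}=2v_h.$$
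This proves the second. ∎

**Proof of Lemma A.2.** Work under $\mathbb W$ and index the transitions by $t\le KH$. Set $X_t=\sqrt{P_h^M/W_h}$ for a surviving transition, $X_t=0$ for a kill, and $X_t=1$ after the run has ended. Condition on the seed and the history up to the current pair $z$. While the run continues, $X_t$ has second moment at most one and mean $1-\eta_h(M,z)$.

Action probabilities are the same under both laws, and $\mathbb P_M$ gives no mass to aborted runs. Hence $\mathbb E_{\mathbb W}\prod_tX_t=1-d_{\rm H}^2(\mathbb P_M,\mathbb W)$, and Lemma D.1 gives (A.3).

The law $\mathbb W$ does not depend on $M$. Averaging (A.3), and using (A.1) and Lemma A.1 in each episode, gives
$$\mathbb E_{M\sim q}\,d_{\rm H}^2(\mathbb P_M,\mathbb W)\le5\,\mathbb E_{\mathbb W}\sum_{k,h}b_h(z_h^k)\le5KU(q).$$
Assign an arbitrary fixed decision to aborted runs. Apply the $L^2$ triangle inequality, jointly over $M\sim q$ and the run, to $\sqrt{\ell\,d\mathbb W}$ and $\sqrt{\ell\,d\mathbb P_M}$. Since $\ell\le1$,
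$$\sqrt{\mathbb E_q\mathbb E_{\mathbb W}\ell}\le\sqrt{\mathbb E_q\mathbb E_M\ell}+\sqrt{10KU(q)}.$$
Under $\mathbb W$ the decision is independent of $M$. Thus $\mathbb E_q\mathbb E_{\mathbb W}\ell\ge\inf_d\mathbb E_q\ell(M,d)$, which proves (A.4). ∎

**Proof of Lemma A.3.** Almost surely, $L_k(M^*)$ is finite for all $k$.

*The confidence set.* For each $M$, the process $e^{L_k(M^*)-L_k(M)}$ is a product of square-root likelihood ratios. It is therefore a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, $M^*\in\mathcal M_k$ for all $k$, except with probability $Ne^{-\beta}=\delta/2$.

*A Pythagorean inequality.* This step is the argument of Csiszár (1975), applied to stage marginals. Suppose episode $k$ is played. Some $q\in\mathcal C$ is supported on $\mathcal M_k$, so
$$G_k(q_k)\le L_k(M^*)+\beta<\infty.\tag{B.1}$$
Take $q\in\mathcal C$ with $G_k(q)<\infty$, and put $q^t=(1-t)q_k+tq$ for $t\in(0,1)$. Expanding the entropies gives
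$$\mathrm{Ent}(q_h^t)=(1-t)\big[\mathrm{Ent}(q_{k,h})+\mathrm{KL}(q_{k,h}\|q_h^t)\big]+t\big[\mathrm{Ent}(q_h)+\mathrm{KL}(q_h\|q_h^t)\big].$$
Since $q^t\in\mathcal C$, it follows that
$$G_k(q_k)\le G_k(q^t)\le(1-t)G_k(q_k)+tG_k(q)-t\sum_h\mathrm{KL}(q_h\|q_h^t).$$
Rearrange, divide by $t$ and let $t\downarrow0$ to obtain
$$G_k(q)\ge G_k(q_k)+\sum_h\mathrm{KL}(q_h\|q_{k,h}).\tag{B.2}$$
This also holds when $G_k(q)=\infty$.

*The potential.* Let $W_h$ be the consensus kernels of $q_k$, and evaluate all kernels at the transitions of episode $k$. The Gibbs variational inequality gives
$$\mathrm{KL}(q_h\|q_{k,h})-\tfrac12\mathbb E_{P\sim q_h}\log P\ \ge\ -\log\mathbb E_{P\sim q_{k,h}}\sqrt P=-\tfrac12\log W_h.$$
Together with (B.2), this shows that $G_{k+1}(q)\ge G_k(q_k)-\frac12\sum_h\log W_h$ for all $q\in\mathcal C$. Put $\Phi_k=\min_{\mathcal C}G_k-L_k(M^*)$. Then
$$e^{-\Phi_{k+1}}\le e^{-\Phi_k}\prod_h\sqrt{W_h/P_h^{M^*}}.$$
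Let $E_k$ be the event that episode $k$ is played. It is determined by the earlier episodes, and $E_{k+1}\subseteq E_k$. By (A.2) and the hypothesis,
$$\mathbb E\big[e^{-\Phi_{k+1}}\mathbf 1_{E_{k+1}}\big]\le(1-\kappa/2)\,\mathbb E\big[e^{-\Phi_k}\mathbf 1_{E_k}\big].$$
Initially $\Phi_1\ge-\log N$, and by (B.1) we have $\Phi_k\le\beta$ on $E_k$. Therefore
$$\Pr(E_{K+1})\le Ne^{\beta-K\kappa/2}\le\delta/2\qquad\text{for }K=\lceil4\beta/\kappa\rceil.$$
Adding the two failure probabilities proves the lemma. ∎

**Proof of Lemma A.4.** Apply Lemma D.1 under $\mathbb P_M^\pi$ with $X_h=\sqrt{W_h/P_h^M}$. Together with (A.2), it gives
$$J_q(\pi)\le10\,\mathbb E_M^\pi\sum_h\eta_h(M,z_h)\qquad\text{for every }M.$$
It remains to show that $\mathbb E_{M\sim q}\mathbb E_M^\pi\eta_h(M,z_h)\le2I(P_h^M;\tau)$.

Let $\mu_P$ be the density of $z_h$ given $P_h^M=P$, relative to the unconditional law of $z_h$. Then $g_P(z,s')=\sqrt{\mu_P(z)P(s'|z)}$ is the conditional root density of $(z_h,s_{h+1})$. For unit vectors $u,u'$ with inner product $c\in[0,1]$, and for scalars $\alpha,\alpha'$,
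$$\|\alpha u-\alpha'u'\|^2\ge\alpha^2(1-c^2)\ge\alpha^2(1-c).$$
Applying this at each $z$ shows that
$$\mathbb E\big[d_{\rm H}^2(P,P';z_h)\mid P_h^M=P\big]\le\|g_P-g_{P'}\|^2.$$
Let $g$ be the unconditional root density of $(z_h,s_{h+1})$. Averaging over independent $P,P'\sim q_h$ gives
$$\mathbb E\,\eta_h(M,z_h)\le\mathbb E\|g_P-g_{P'}\|^2\le2\,\mathbb E\|g_P-g\|^2\le2I(P_h^M;z_h,s_{h+1})\le2I(P_h^M;\tau).$$
The second inequality holds because the mean minimizes expected squared distance. The third uses $2d_{\rm H}^2\le\mathrm{KL}$. ∎

**Proof of Lemma A.5.** Hats denote quantities computed from $\hat q$, and $\hat\pi=\pi_{\hat q}$.

*The sampled ensemble has a large value.* Pointwise, $\mathbb E\hat W_h\ge W_h$ and $\mathbb E\hat b_h=(1-1/m)b_h$. For a fixed policy, the probability of a kill at stage $h$ is an integral of $\hat W_1\cdots\hat W_{h-1}\hat b_h$. These factors are independent, so $\mathbb EJ_{\hat q}(\pi_q)\ge J_q(\pi_q)/2$. Lemma A.1, applied to both ensembles, gives
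$$\mathbb EJ_{\hat q}(\hat\pi)\ge\tfrac12\mathbb EJ_{\hat q}(\pi_q)\ge U(q)/8.\tag{B.3}$$

*No policy overfits it by much.* Let $\hat\eta_h(z)=1-\int\sqrt{\hat W_hW_h}$. This is an average of $m$ independent $[0,1]$-valued variables with mean $b_h(z)$. Fix the sample and apply Lemma D.1 in the consensus chain of $q$. Take $X_h=\sqrt{\hat W_h/W_h}$ on survival, zero at a kill, and one afterwards. As in (A.2), $\mathbb E_W^\pi\prod_hX_h\le1-J_{\hat q}(\pi)/2$. Thus every policy satisfies
$$J_{\hat q}(\pi)\le10\,\mathbb E_W^\pi\sum_h\hat\eta_h(z_h)=20J_q(\pi)+10\,\mathbb E_W^\pi S,\tag{B.4}$$
where $S=\sum_h(\hat\eta_h-2b_h)(z_h)$.

Since $e^y\le1+2y$ on $[0,1]$, the mean of $e^{mS}$ over the sample is at most one for each fixed trajectory. Any policy has likelihood ratio at most $|\mathcal A|^H$ against the uniformly random policy, so
$$\exp\big(m\,\mathbb E_W^{\hat\pi}S\big)\le\mathbb E_W^{\hat\pi}e^{mS}\le|\mathcal A|^H\,\mathbb E_W^{\rm unif}e^{mS}.$$
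Averaging over the sample and using Jensen's inequality gives $\mathbb E[\mathbb E_W^{\hat\pi}S]\le H\log|\mathcal A|/m$. Combine this with (B.3) and (B.4). ∎

## Appendix C Proof of Propositions in Section 6

**Proof of Proposition 6.1.** The models are $M_i$ for $i\in\{0,1\}^l$. There is a *guess* action for each $j\in\{0,1\}^l$ and a *probe* action for each $t\in[l]$. In $M_i$, guess $j$ leads to state $y$ if $j=i$, and probe $t$ leads to $y$ with probability $i_t/2$. All other transitions lead to $x$. The reward is one at $s_2=y$.

Playing each probe $\lceil\log_2(8l)\rceil$ times identifies $i$ with probability at least $7/8$. Theorem 5.1(b), with $\epsilon=0.025$ and $\delta=0.1$, gives the upper bound.

For the lower bound, let $K<2^{l-1}-1$. Suppose only guesses have been played and all have led to $x$. Two untried indices give two maximum-likelihood models that agree on all past inputs. An untried guess therefore has width $1$ in the first sense and $1/\lambda$ in the second. Every probe has width at most $1-2^{-1/2}$ times that. So the explorer guesses again.

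Fix its random seed. Along the all-$x$ transcript it tries at most $K$ indices. A $0.1$-optimal policy must choose the correct guess with probability at least $0.8$, so the output on that transcript serves at most one further model. For uniform $i$, the success probability is at most $(K+1)/2^l<1/2$. ∎

**Proof of Proposition 6.2.** (a) The models are $M_\theta$ for $\theta\in\mathbb F_2^l$. An action $u\in\mathbb F_2^l$ leads to $x_{\langle u,\theta\rangle}$. There are two further actions, one correct when $\theta=0$ and one correct when $\theta\ne0$. The correct one leads to $y$ with probability $p=1/(2l)$. Otherwise these actions lead to $x_0$. The reward is one at $s_2=y$, and $\epsilon=p/3$.

Five uniformly random actions $u$ decide whether $\theta=0$, with error at most $1/32$. Now follow a deterministic explorer along the all-$x_0$ transcript for fewer than $l$ episodes. Some $\theta\ne0$ is orthogonal to all of its actions $u$. The transcript has probability at least $1/2$ in both $M_0$ and $M_\theta$, and no policy is $\epsilon$-optimal in both. Any planner thus fails with probability at least $1/4$ in one of them.

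(b) Let $\theta$ be uniform on $\{0,1\}^l$, and put $p=5/K$ and $\epsilon=p/10$. Action $j\in[l]$ leads to $y_{\theta_j}$ with probability $p$. Action $0$ leads to $y_1$ with probability $p/2$. All other transitions lead to $x$. Reward $r^j$ pays $1/2$ for $a_1\in\{0,j\}$ and $1/2$ for $s_2=y_1$.

Under $r^j$, the best action is $j$ if $\theta_j=1$ and is $0$ otherwise, with a margin of at least $p/4$. So an $\epsilon$-optimal policy determines $\theta_j$. Playing $j$ for $K$ episodes reveals this bit except with probability at most $e^{-5}$.

A reward-free algorithm with $T\le Kl/10$ episodes reveals at most $pT\le l/2$ bits in expectation. Some bit therefore stays unrevealed with probability at least $1/2$. It is then uniform given the data, so the algorithm fails on its reward with probability at least $1/4$. ∎

**Proof of Proposition 6.3.** The models are $M_1,\dots,M_N$. Action $a$ leads to $y$ in $M_1$ and to $x$ in all others. In $M_i$, action $a'$ leads to a state labeled $i$ with probability $4/N$, and otherwise to $x$. The reward pays $1/4$ for $a_1=a'$ and $1/2$ for $s_2=y$. Take $\epsilon=0.1$. One play of $a$ solves the problem, and no policy is $\epsilon$-optimal in both $M_1$ and $M_2$.

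Under the uniform posterior, the intrinsic rewards of $a$ and $a'$ are $2(N-1)/N^2$ and $4(N-1)/N^2$. The explorer plays $a'$, and the posterior stays uniform as long as it sees $x$. Over $\lfloor N/8\rfloor$ episodes, the all-$x$ transcript has probability at least $1/2$ in every model. Any planner fails with probability at least $1/4$ in $M_1$ or in $M_2$. ∎

## Appendix D Auxiliary Lemma

The following is a form of the subadditivity of squared Hellinger distance (Jayram, 2009; see also Foster et al., 2021). We include a proof because we need it for sub-probability kernels.

**Lemma D.1.** Let $X_1,\dots,X_n\ge0$ be adapted to a filtration $(\mathcal G_t)$, with $\mathbb E[X_t^2|\mathcal G_{t-1}]\le1$. Put $\eta_t=1-\mathbb E[X_t|\mathcal G_{t-1}]\ge0$. Then
$$1-\mathbb E\prod_tX_t\le5\,\mathbb E\sum_t\eta_t.$$

**Proof.** Let $\varphi(y)=\max\{1-y,0\}^2$. For $x,y\ge0$,
$$\varphi(xy)\le\varphi(y)+y\varphi'(y)(x-1)+(x-1)^2.$$
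For $y\le1$ this holds because $\varphi'$ is 2-Lipschitz. For $y>1$ it holds because $\varphi(xy)\le\varphi(x)\le(x-1)^2$.

Also, $0\le-y\varphi'(y)\le1/2$ and $\mathbb E[(X_t-1)^2|\mathcal G_{t-1}]\le2\eta_t$. With $Y_t=\frac12\prod_{i\le t}X_i$, we obtain
$$\mathbb E\varphi(Y_t)\le\mathbb E\varphi(Y_{t-1})+\tfrac52\mathbb E\eta_t,$$
and hence $\mathbb E\varphi(Y_n)\le\frac14+\frac52\mathbb E\sum_t\eta_t$. By convexity at $1/2$, we have $\varphi(Y_n)\ge\frac14+\frac12(1-\prod_tX_t)$. The claim follows. ∎
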